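# Spurious Local Minima in Joint Matrix Completion under Weakly Informative Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

When the missingness pattern of a data matrix is informative, the two can be fitted jointly by low-rank models that share latent directions. The known guarantee for the resulting gradient algorithm is local. We determine which shared structures admit a benign population landscape, for well-conditioned signals and nearly constant true and fitted observation probabilities. These are exactly the structures that share nothing, or that have nested embeddings on one side and share nothing on the other. Every other structure has an explicit example with a strict spurious local minimum of constant relative error, however weakly informative the missingness is. The examples exist at every observation rate up to $3/4$, except that some structures with small two-sided overlap are covered only at rate $3/4$. They persist in large samples, where projected gradient descent with small steps, started nearby, never reaches the truth. When the true row embeddings overlap partially and the column embeddings are unconstrained, such examples also exist for every over-specified unified dimension that still imposes sharing.

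## 1. Introduction

In rating data and many other matrix completion problems, the set of observed entries carries information about the entries themselves. Chen, Niu, Xu and Zhu (2026) exploit this with two coupled models, a linear one of rank $K_1$ for the data and a logistic one of rank $K_2$ for the missingness pattern. The row embeddings of the two models share $r_0$ directions, and the column embeddings share $s_0$. They fit the pair by projected gradient descent and prove convergence from a sufficiently accurate starting point, which they obtain by fitting the two models separately. They leave over-specified dimensions open.

For a single matrix, local guarantees of this kind were later made global. Suitably regularized matrix completion under uniform sampling has no spurious local minima (Ge, Lee and Ma, 2016; Ge, Jin and Zheng, 2017). Non-uniform weights can create them (Srebro and Jaakkola, 2003), but only when the non-uniformity is substantial. Ha, Liu and Barber (2020) exclude them for noiseless losses whose curvature varies by a factor below 2. For positive semidefinite matrix sensing the sharp factor is 3 (Zhang, 2021), and McRae and Zhang (2026) give sharp thresholds in the presence of a nuclear-norm penalty. One would therefore expect the joint model to be benign when the observation probabilities are nearly constant.

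Less is known for coupled matrices. Partially shared column spaces are the basis of the JIVE model (Lock et al., 2013). For its factorized form, Shi, Fattahi and Al Kontar (2023) prove local convergence and leave the global behavior open. Sharing on both sides is related to Tucker decomposition, whose exact unweighted version has no spurious local minima but does have higher-order saddles (Frandsen and Ge, 2022). Tensor problems are known to have local optima when the tensor has more components than are fitted (Anandkumar et al., 2014) or contains noise (Ben Arous et al., 2019). We know of no earlier result identifying the shared structures for which a correctly specified, noiseless problem tolerates nearly uniform weights.

We show that most shared structures do not. Put $K=K_1\wedge K_2$.

First, we give a classification. Consider the population loss, well-conditioned signals, and nearly constant true and fitted probabilities. Spurious local minima can be excluded uniformly over observation rates $\pi\le 3/4$ if and only if
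$$(r_0,s_0)\in\{(0,0),\,(K,0),\,(0,K)\}.$$
In every other case they occur with the ratio of the largest to the smallest observation probability arbitrarily close to 1. Our counterexamples work at every rate unless $1\le r_0\wedge s_0\le3$, in which case some of them use $\pi=3/4$.

Second, the counterexamples apply to the sample objective and the algorithm of Chen et al. (2026). It suffices that $\pi(n\wedge p)$ exceed a large multiple of $\log^2(1/\pi)$, where $n\times p$ is the size of the matrix. Their initialization assumption therefore cannot be removed. Our results do not contradict their guarantee for the initializer they propose.

Third, for the fits used to select the unified row dimension, over-specification does not remove the counterexamples while even one shared direction is imposed.

Section 2 sets up the model. Section 3 states the main results, Section 4 treats over-specification, and Section 5 discusses limitations. The proofs are in the appendices.

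## 2. The Joint Low-Rank Model

**Notation.** For an $n\times p$ matrix $M$, let $\|M\|=\|M\|_{\rm F}/\sqrt{np}$ be its root mean square entry and $\|M\|_\infty$ its largest absolute entry. For a pair, $\|(M_1,M_2)\|^2=\|M_1\|^2+\|M_2\|^2$. We write $\sigma_k(M)$ for the $k$-th singular value, $\circ$ for the entrywise product, and $\sigma(t)=1/(1+e^{-t})$. A vector is *centered* if its entries sum to zero.

### 2.1 The Shared Structure

We observe $Z$ and $Z\circ Y$, where
$$Y=\Theta_{1*}+E,\qquad Z_{ij}\overset{\rm ind.}{\sim}{\rm Bernoulli}(\Pi_{ij}),\qquad \Pi=\sigma(\Theta_{2*}).$$
The entries of $E$ are independent, centered and sub-Gaussian with a fixed variance proxy, and $E$ is independent of $Z$.

Decompose any pair $\Theta=(\Theta_1,\Theta_2)$ as $\Theta_m=A_m+\alpha_m1_p^\top$ with $A_m1_p=0$, and put $A=(A_1\ A_2)$. The *dimensions* of $\Theta$ are
$$\big(\operatorname{rank}A_1,\ \operatorname{rank}A_2,\ \operatorname{rank}(A_1\ A_2),\ \operatorname{rank}(A_1^\top\ A_2^\top)\big).$$
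The truth has dimensions $d_*=(K_1,K_2,r_*,s_*)$, with $K_1,K_2\ge1$ and $n,p>K_1+K_2$. Its overlaps are
$$r_0=K_1+K_2-r_*,\qquad s_0=K_1+K_2-s_*,$$
and both lie between $0$ and $K$. The row embeddings are *nested* if $r_0=K$ and *overlap partially* if $0<r_0<K$. The same terms apply to the column embeddings and $s_0$.

We fit dimensions $d=(K_1,K_2,r,s)$ with $r_*\le r\le K_1+K_2$ and $s_*\le s\le K_1+K_2$. The model $\mathcal X_d$ consists of all pairs whose dimensions are at most $d$.

### 2.2 Model Estimation

Chen et al. (2026) parametrize $\mathcal X_d$ by $A_m=GL_mR_m^\top H^\top$, where $G$ is $n\times r$, $H$ is $p\times s$, and $L_m,R_m$ have $K_m$ columns. Let $\Xi$ collect these matrices and the two intercepts. For a fixed $w\in(0,1)$, their objective is
$$\mathcal L(\Xi)=\frac w2\sum_{i,j}Z_{ij}(Y_{ij}-\Theta_{1,ij})^2+(1-w)\sum_{i,j}\big\{\log(1+e^{\Theta_{2,ij}})-Z_{ij}\Theta_{2,ij}\big\}+np\,P(\Xi),$$
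$$P(\Xi)=\gamma_1\Big\|\frac{G^\top G}n-I\Big\|_{\rm F}^2+\gamma_1\Big\|\frac{H^\top H}p-I\Big\|_{\rm F}^2+\gamma_2\sum_{m=1}^2\|L_m^\top L_m-R_m^\top R_m\|_{\rm F}^2 .$$
Their Algorithm 1 takes a gradient step in every block and projects onto the convex set $\mathcal C$ defined by
$$\|G\|_{2,\infty}^2,\|H\|_{2,\infty}^2\le M_0,\quad H^\top1_p=0,\quad \|L_m\|_{\rm op}^2,\|R_m\|_{\rm op}^2\le\frac{M_m}{2M_0},\quad \|\alpha_m\|_\infty\le\frac{M_m}2 .$$
If the blocks have step sizes $\eta_G,\eta_H,\ldots$, we call $p\eta_G$, $n\eta_H$, $np\,\eta_{L_m}$, $np\,\eta_{R_m}$ and $p\eta_{\alpha_m}$ the *normalized step sizes*.

Up to an additive constant, the expected unpenalized loss per entry is
$$F(\Theta)=\frac1{np}\sum_{i,j}\Big[\frac w2\Pi_{ij}(\Theta_{1,ij}-\Theta_{1*,ij})^2+(1-w)\big\{\log(1+e^{\Theta_{2,ij}})-\Pi_{ij}\Theta_{2,ij}\big\}\Big].$$
Its unique global minimizer is $\Theta_*$. Any other local minimizer of $F$ on $\mathcal X_d$ is called *spurious*. This notion does not depend on a parametrization or a penalty.

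For $\pi\in(0,3/4]$, put $\alpha_0=\log\{\pi/(1-\pi)\}$ and
$$\mathcal B(\pi,\varepsilon)=\{\Theta:\ |\Theta_{2,ij}-\alpha_0|<\varepsilon\ \text{ for all } i,j\}.$$
On this set all observation probabilities are within a factor $e^{\varepsilon}$ of $\pi$. Thus $\pi$ is the observation rate, and $\varepsilon$ bounds how informative the missingness is.

## 3. Theoretical Results

### 3.1 Structures with a Benign Landscape

Let $w_*=w\wedge(1-w)$, and define the condition number $\kappa_*=\|A_*\|_{\rm F}/\min_m\sigma_{K_m}(A_{m*})$.

**Theorem 1.** *Let $\Theta_*\in\mathcal B(\pi,\varepsilon)$. Suppose that one of the following holds:*

*(a) $r=s=K_1+K_2$ and $\varepsilon\le1/5$;*

*(b) $r_0=K$, $s=K_1+K_2$ and $\varepsilon\le\sqrt{w_*}/(100\kappa_*)$;*

*(c) $s_0=K$, $r=K_1+K_2$ and $\varepsilon\le\sqrt{w_*}/(100\kappa_*)$.*

*Then $F$ has no spurious local minimizer on $\mathcal X_d$ that lies in $\mathcal B(\pi,\varepsilon)$.*

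Case (a) is separate estimation, and it is essentially the result of Ha, Liu and Barber (2020). Cases (b) and (c) extend it to nested embeddings on one side. The next theorem shows that, for correctly specified dimensions, no further structure can be added to the list.

### 3.2 Structures with Spurious Local Minima

We consider four cases. Cases A and A′ also include their versions with rows and columns exchanged.

| Case | True overlaps | Fitted dimensions | Observation rate |
|---|---|---|---|
| A | $0<r_0<K$ and $s_0<K_2$ | $d=d_*$ | any $\pi\in(0,3/4]$ |
| A′ | $0<r_0<K$ and $s_0=0$ | $r_*\le r<K_1+K_2=s$ | any $\pi\in(0,3/4]$ |
| B | $r_0\wedge s_0\ge4$ | $d=d_*$ | any $\pi\in(0,3/4]$ |
| C | $r_0\wedge s_0\ge1$ | $d=d_*$ | $\pi=3/4$ |

**Theorem 2.** *There are positive constants $c,C,\varepsilon_0$ and an integer $n_0$, depending only on $K_1,K_2,w$, with the following property. In each of the four cases, for every $\varepsilon\le\varepsilon_0$ and all multiples $n,p$ of $n_0$, there are a truth $\Theta_*$ with dimensions $d_*$ and a point $\Theta^\circ\in\mathcal X_d$, both in $\mathcal B(\pi,\varepsilon)$, such that:*

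*(i) The nonzero singular values of $A_{1*}$, $A_{2*}$, $(A_{1*}\ A_{2*})$ and $(A_{1*}^\top\ A_{2*}^\top)$ lie between $c\varepsilon\sqrt{np}$ and $C\varepsilon\sqrt{np}$. Both pairs are constant on the cells of an $n_0\times n_0$ grid of equal blocks, and $\|\Theta_{1*}\|_\infty,\|\Theta_1^\circ\|_\infty\le C\varepsilon$.*

*(ii) $\|A_1^\circ-A_{1*}\|\ge c\varepsilon$.*

*(iii) $\Theta^\circ$ is a strict local minimizer of $F$ on $\mathcal X_d$. Moreover, for some $\rho>0$ depending only on $K_1,K_2,w,\varepsilon$,*
$$F(\Theta)-F(\Theta^\circ)\ge c\pi\|A-A^\circ\|^2\tag{1}$$
*for all $\Theta\in\mathcal X_d$ with $\|A-A^\circ\|\le\rho$ and $\|A_2\|_\infty\le1$.*

By (i), the condition numbers and the incoherence of the truth stay bounded as $\varepsilon\to0$. By (ii), the relative error $\|\Theta_1^\circ-\Theta_{1*}\|/\|\Theta_{1*}\|$ stays above $c/C$. Theorem 1(a) applies to the same truth, so it is the sharing constraint that creates the local minimum. The dimensions $(8,10,12,10)$ that Chen et al. (2026) select for the MovieLens data fall under both Case A and Case B.

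Call $d_*$ *benign* if for every $\kappa$ there is an $\varepsilon>0$ with the following property. For all $n$, $p$ and $\pi\in(0,3/4]$, and every truth in $\mathcal B(\pi,\varepsilon)$ with dimensions $d_*$ and $\kappa_*\le\kappa$, no spurious local minimizer on $\mathcal X_{d_*}$ lies in $\mathcal B(\pi,\varepsilon)$.

**Corollary 3.** *The dimensions $d_*$ are benign if and only if $(r_0,s_0)$ equals $(0,0)$, $(K,0)$ or $(0,K)$. Unless $1\le r_0\wedge s_0\le3$, the same classification holds with $\pi$ fixed at any value in $(0,3/4]$.*

Theorem 1 covers the three listed pairs. Every other pair with $r_0\wedge s_0=0$ falls under Case A, and the rest fall under Case B or Case C.

**A small example.** Take $d=d_*=(2,2,3,3)$. Split the rows into two equal groups, numbered 0 and 1, and give the rows of each group two balanced, independent signs $\xi,\xi'$. Let $g_l=\xi$ and $g_l'=\xi\xi'$ on group $l$, and let both vanish elsewhere. Let $u=-1$ on group 0 and $u=1+\xi'$ on group 1. Let $h_0,h_1$ be balanced, independent signs on the columns, and put $v=h_0\circ h_1$. For small $b$ and a small constant $\beta/b$, the truth is
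$$\Theta_{1*}=b\,g_1h_0^\top+\beta\,uv^\top,\qquad \Theta_{2*}=\alpha_0+b\,(g_0h_0^\top+g_1h_1^\top).$$
For an explicit $\zeta$ of order $b$, the spurious minimizer is
$$\Theta_1^\circ=\{(b+\beta\zeta)g_1+\beta\zeta g_1'\}h_0^\top-\beta\zeta\,g_0h_1^\top,\qquad\Theta_2^\circ=\Theta_{2*}.$$

The fit omits $uv^\top$, and the non-uniform sampling turns this omission into two small biases. The first tilts the truly shared direction $g_1$, so that it is no longer shared. The second adds a weak component along $g_0$, which becomes the shared direction instead. In a separate fit, the weak component could rotate toward $uv^\top$ at little cost. In the joint fit, this rotation also moves a strong component of the missingness model, and the loss increases.

The point $\Theta^\circ$ also has a statistical meaning. The weighted residual $\Pi\circ(\Theta_{1*}-\Theta_1^\circ)$ is a multiple of $uv^\top$, and $v$ is orthogonal to $1_p,h_0,h_1$. Hence $\Theta^\circ$ is exactly the population version of a natural two-stage fit, which estimates the missingness model and then regresses each row of $Y$ on its column embeddings.

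### 3.3 Consequences for Projected Gradient Descent

The radius in (1) does not depend on $n$, $p$ or $\pi$. The local minimum therefore survives sampling noise.

**Theorem 4.** *Fix $M_0\ge n_0$, $M_1\ge1$ and $\gamma_0\in(0,1]$. Take an example from Theorem 2, with $\varepsilon$ fixed and small enough in terms of $K_1,K_2,w,M_0$. There are positive constants $\rho_0,\eta_0,C_0,C_1$, not depending on $n,p,\pi,M_2$, such that the following holds. If*
$$\gamma_0\pi\le\gamma_1,\gamma_2\le1/\gamma_0,\qquad M_2\ge2+2|\alpha_0|,\qquad\pi(n\wedge p)\ge C_0M_2^2,$$
*then, with probability at least $1-3e^{-(n+p)}$:*

*(i) Every global minimizer of $\mathcal L$ on $\mathcal C$ satisfies $\|\Theta_1-\Theta_{1*}\|^2\le C_1M_2/\sqrt{\pi(n\wedge p)}$. There is also a non-global local minimizer with $\|\Theta_1-\Theta_{1*}\|\ge c\varepsilon/2$.*

*(ii) Run Algorithm 1 with normalized step sizes at most $\eta_0$, from any $\Xi^0\in\mathcal C$ such that*
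$$\Theta^0\in\mathcal B(\pi,1),\qquad\|\Theta^0-\Theta^\circ\|^2+P(\Xi^0)/\pi\le\rho_0^2 .$$
*Then $\|\Theta_1^t-\Theta_{1*}\|\ge c\varepsilon/2$ for every $t\ge0$.*

For fixed $\pi$ and large $n\wedge p$, these examples meet every hypothesis of the local convergence theorem of Chen et al. (2026, Section 4.1) except the initialization condition, their Assumption 2. That theorem gives a limiting mean squared error of order $1/(n\wedge p)$. Here the error stays bounded away from zero for any number of iterations.

## 4. Selection of Latent Dimensions

To select $r$, Chen et al. (2026, Section 5) fix $K_1$ and $K_2$, set $s=K_1+K_2$, and fit every candidate value. Their consistency theorem assumes that each fit with $r\ge r_*$ attains a loss no larger than that of the truth. Theorem 1(b) and Case A′ show when a population local minimizer is certain to do so.

**Corollary 5.** *Let $r_*\le r<K_1+K_2=s$.*

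*(i) If the true row embeddings are nested, $\Theta_*\in\mathcal B(\pi,\varepsilon)$ and $\varepsilon\le\sqrt{w_*}/(100\kappa_*)$, then no spurious local minimizer lies in $\mathcal B(\pi,\varepsilon)$.*

*(ii) If $0<r_0<K$, then for each such $r$ and every $\pi\in(0,3/4]$, Theorems 2 and 4 provide examples with row overlap $r_0$.*

Within this range of $r$, the answer thus depends on the true overlap and not on the amount of over-specification. Under partial overlap, counterexamples remain at $r=K_1+K_2-1$. They disappear at $r=K_1+K_2$, where the two sub-models are no longer coupled.

## 5. Discussion

We have classified the shared structures whose population landscape is benign under weakly informative missingness. Partial overlap and two-sided sharing both fail. For these structures, a general convergence guarantee for the algorithm must restrict the initialization.

The phenomenon is not specific to the logistic loss. In Case A the second matrix is fitted exactly, so only the strong convexity of its loss is used. The same construction gives a spurious local minimum for two-block JIVE under weighted least squares, with weights arbitrarily close to constant.

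Three questions remain open. First, some structures with $1\le r_0\wedge s_0\le3$ are covered only by Case C, which uses the concavity of $\sigma$ at rates above $1/2$. We do not know whether they are benign at low rates. Second, Theorem 1 concerns the population loss on $\mathcal X_d\cap\mathcal B(\pi,\varepsilon)$. It does not exclude further local minima caused by sampling, by the parametrization, or by the boundary of $\mathcal C$. Third, Theorem 4 does not say how often a random initialization reaches a spurious minimum.

## Appendix A. Proof of Theorem 1

Let $\Theta\in\mathcal B(\pi,\varepsilon)$ be a local minimizer, and put $\delta=e^\varepsilon-1<1/4$. Multiply $\Theta_m$ by $\sqrt{\omega_m/(np)}$, where $\omega_1=w\pi$ and $\omega_2=(1-w)\pi(1-\pi)$. This preserves $\mathcal X_d$. The functions $\log\sigma$ and $\log\sigma'$ are 1-Lipschitz. Hence, in the new coordinates, the Hessian of $F$ is diagonal with entries in $[1-\delta,1+\delta]$ along the segment from $\Theta$ to $\Theta_*$.

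Let $T=(T_1\ T_2)$ and $T_*$ be the rescaled $A$ and $A_*$, and put $\Delta=T_*-T$. Let $N=(N_1\ N_2)$ be the negative gradient, and let $\Gamma$ be the rescaled intercept part of $\Theta_*-\Theta$. Stationarity in the intercepts gives $N_m1_p=0$, so
$$\|N-\Delta\|_{\rm F}^2+\|\Gamma\|_{\rm F}^2=\|N-\Delta-\Gamma\|_{\rm F}^2\le\delta^2(\|\Delta\|_{\rm F}^2+\|\Gamma\|_{\rm F}^2).$$
It therefore suffices to prove $\Delta=0$, and we have
$$\eta:=\|N-\Delta\|_{\rm F}\le\delta\|\Delta\|_{\rm F}.\tag{2}$$
Along any curve $T+tD+t^2D'$ in the model, local minimality gives
$$\langle N,D\rangle=0,\qquad2\langle N,D'\rangle\le(1+\delta)\|D\|_{\rm F}^2.\tag{3}$$

**Step 1: the error within a fixed column space.** This step is the single-matrix argument of Ha, Liu and Barber (2020). Let $Q=I$ in case (a), and let $Q$ project onto the column space of $T$ in case (b). We may replace $T_m$ by any matrix $M=QM$ with $M1_p=0$ and rank at most $K_m$ without leaving the model.

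By the first part of (3), the row and column spaces of $QN_m$ are orthogonal to those of $T_m$. If $\operatorname{rank}T_m<K_m$, we may add any such matrix of rank one, so $QN_m=0$. Otherwise, let $\lambda gh^\top$ be the last singular term of $T_m$, and replace it by $\lambda(g+tu)(h+tv)^\top$, where $(u,v)$ is a leading singular pair of $QN_m$. The second part of (3) gives $\|QN_m\|_{\rm op}\le(1+\delta)\lambda$.

In either event, $T_m$ is a best rank-$K_m$ approximation of $T_m+QN_m/(1+\delta)$. Comparing it with $QT_{m*}$ yields
$$\langle QN_m,Q\Delta_m\rangle\le\tfrac{1+\delta}2\|Q\Delta_m\|_{\rm F}^2\le\tfrac34\|Q\Delta_m\|_{\rm F}^2 .$$
Summing over $m$ and using the definition of $\eta$, we obtain
$$\|Q\Delta\|_{\rm F}\le4\eta.\tag{4}$$
In case (a), this and (2) give $\Delta=0$.

**Step 2: the fit has no weak factor among its first $k$.** Consider case (b). The rest of the argument is symmetric in $m$, so assume that the column space of $T_{2*}$ contains that of $T_{1*}$. Put
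$$k=K_2=\operatorname{rank}T_*,\qquad\tau=\sigma_k(T_{2*}),\qquad R=\|T_*\|_{\rm F}/\tau .$$
Then $1\le R\le2\kappa_*/\sqrt{w_*}$. Since $\delta\le2\varepsilon$, we have $\delta R\le1/25$.

The curves $(I+tX)T$ show that $NQ'=0$, where $Q'$ projects onto the row space of $T$. Thus
$$\|T_*Q'-T\|_{\rm F}=\|\Delta Q'\|_{\rm F}\le\eta.\tag{5}$$
Since $\Delta(I-Q')=T_*(I-Q')$, we get $\|\Delta\|_{\rm F}\le\|T_*\|_{\rm F}+\eta$. By (2), $\eta\le2\delta\|T_*\|_{\rm F}\le\tau/12$.

Choose a $k$-dimensional space $S$ that contains the column space of $T_2$, and that either contains or is contained in the column space of $T$. By the Courant–Fischer theorem, $S$ contains a unit vector $g$ with $\|g^\top T\|_2\le\sigma_k(T)$. Let $(u,v)$ be a leading singular pair of $N_2$, with $v$ centered. For $\lambda>0$, the curve
$$(I+tug^\top)\big(T_1\ \ \ T_2+t\lambda gv^\top\big)$$
lies in the model. So (3) gives $\lambda\|N_2\|_{\rm op}\le(\sigma_k(T)+\lambda)^2$. Optimizing over $\lambda$ gives $\|N_2\|_{\rm op}\le4\sigma_k(T)$, and hence
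$$\tau\le\sigma_k(T_2)+\|\Delta_2\|_{\rm op}\le5\sigma_k(T)+\eta .$$

**Step 3: conclusion.** By (5) and Step 2, $\sigma_k(T_*Q')\ge(\tau-6\eta)/5\ge\tau/10$. So $T_*Q'$ and $T_*$ have the same column space, and $T_*=T_*Q'(T_*Q')^+T_*$, where $+$ denotes the pseudoinverse. Using (5) and $(I-Q)T=0$,
$$\|(I-Q)\Delta\|_{\rm F}=\|(I-Q)T_*\|_{\rm F}\le\|(I-Q)T_*Q'\|_{\rm F}\,\frac{10\|T_*\|_{\rm F}}{\tau}\le10R\eta .$$
With (2) and (4), this gives $\|\Delta\|_{\rm F}\le14R\delta\|\Delta\|_{\rm F}$, so $\Delta=0$.

After (3), we used only that $T_1,T_2$ are linear maps between the Euclidean spaces $1_p^\perp$ and $\mathbb R^n$. Case (c) follows by transposition. ∎

## Appendix B. Proof of Theorem 2

In this appendix, inner products, norms, matrix products and singular values are computed after dividing each $n\times p$ matrix by $\sqrt{np}$, each vector in $\mathbb R^n$ by $\sqrt n$, and each vector in $\mathbb R^p$ by $\sqrt p$. Entrywise formulas refer to the unscaled entries.

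### B.1 A Criterion for Local Minimality

**Lemma 6.** *Suppose that the nonzero singular values of $M$ are at least $\tau$, that $\|D\|\le\tau/2$, and that $\operatorname{rank}(M+D)\le\operatorname{rank}M$. If $u$ is a unit vector with $u^\top M=0$, then $u^\top D=x^\top(M+D)$ for some $x$ with $\|x\|\le2\|D\|/\tau$.*

*Proof.* For $x$ in the column space of $M$, we have $\|x^\top(M+D)\|\ge\tau\|x\|/2$. These vectors $x^\top(M+D)$ therefore form a space of dimension $\operatorname{rank}M$, which must be the whole row space of $M+D$. That space contains $u^\top(M+D)=u^\top D$, whose norm is at most $\|D\|$. ∎

For a candidate point $\Theta^\circ$, put
$$N_1=\Pi\circ(\Theta_{1*}-\Theta_1^\circ),\qquad N_2=\Pi-\sigma(\Theta_2^\circ),$$
so that $-\nabla F(\Theta^\circ)=(wN_1,(1-w)N_2)$. For $J=\{1\}$ or $J=\{1,2\}$, let $A_J^\circ$ be the vertical stack of the matrices $A_m^\circ$ with $m\in J$.

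**Lemma 7.** *There is a constant $\mu>0$, depending only on $w$, with the following property. Let $\Theta_*$ and $\Theta^\circ\in\mathcal X_d$ lie in $\mathcal B(\pi,1/2)$, and suppose that:*

*(a) $A^\circ$ has rank $r$. The matrix $A_J^\circ$ has rank $K_1$ if $J=\{1\}$, and rank $s$ if $J=\{1,2\}$. The nonzero singular values of both matrices are at least $\tau$.*

*(b) $(wN_1,(1-w)N_2)=\pi\nu\,(c_1uv^\top,c_2uv^\top)$, where $\nu>0$ and $u$, $v$, $(c_1,c_2)$ are unit vectors. Moreover $c_m=0$ for $m\notin J$, the vector $v$ is centered, $u^\top A^\circ=0$ and $A_J^\circ v=0$.*

*(c) For some $\theta\le\mu/(16\nu)$ and all $x,y$,*
$$|x^\top(c_1A_1^\circ+c_2A_2^\circ)y|\le\theta\,\|x^\top A^\circ\|\,\|A_J^\circ y\| .$$

*Then $\Theta^\circ$ is a strict local minimizer on $\mathcal X_d$, and (1) holds with $c=\mu/2$ and $\rho=\min\{\tau/2,\ \mu\tau^2/(16\nu)\}$.*

*Proof.* Let $\Theta$ be as in (1), and put $D=A-A^\circ$.

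We first bound the linear term of $F$. By (a), Lemma 6 applies to $A^\circ$ and to the transpose of $A_J^\circ$. It gives $x,y$ of norm at most $2\|D\|/\tau\le1$ such that
$$u^\top D=x^\top(A^\circ+D),\qquad D_mv=(A_m^\circ+D_m)y\quad(m\in J).$$
These identities imply $\|x^\top A^\circ\|\le2\|D\|$ and $\|A_J^\circ y\|\le2\|D\|$. Since $A_m^\circ v=0$ for $m\in J$, they also give
$$u^\top D_mv=x^\top D_mv=x^\top A_m^\circ y+x^\top D_my\qquad(m\in J).$$
The intercepts do not contribute to the linear term, because $v$ is centered. By (b) and (c),
$$|\langle\nabla F(\Theta^\circ),\Theta-\Theta^\circ\rangle|\le4\pi\nu\Big(\theta+\frac{\|D\|}{\tau^2}\Big)\|D\|^2\le\frac{\mu\pi}2\|D\|^2 .$$

It remains to show that the remainder after the linear term is at least $\mu\pi\|D\|^2$. The least-squares part contributes at least $w\pi\|D_1\|^2/(2e)$.

For the logistic part, $\sigma'\ge\pi/(4e^2)$ within distance 1 of every entry of $\Theta_2^\circ$. By convexity, changing an entry by $t$ leaves a remainder of at least an absolute constant times $\pi\varphi(t)$, where $\varphi(t)=t^2\wedge|t|$. In row $i$ the changes are $a+D_{2,ij}$, where $a$ is the change in the intercept, $\sum_jD_{2,ij}=0$ and $|D_{2,ij}|\le2$. If $|a|\le4$, then
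$$\sum_j\varphi(a+D_{2,ij})\ge\frac16\sum_j(a+D_{2,ij})^2\ge\frac16\sum_jD_{2,ij}^2 .$$
If $|a|>4$, each summand is at least $2\ge D_{2,ij}^2/2$. This determines $\mu$ and proves (1).

Finally, if $D=0$ and $\Theta\ne\Theta^\circ$, the linear term vanishes and strict convexity gives $F(\Theta)>F(\Theta^\circ)$. ∎

### B.2 Building Blocks

Put $\bar K=K_1+K_2$ and $n_0=4\bar K2^{\bar K}$.

Split the rows into $\bar K$ equal groups, numbered from 0. Split each group into four equal blocks labeled by $(\xi,\xi')\in\{\pm1\}^2$. Let $g_l=\xi$ and $g_l'=\xi\xi'$ on group $l$, and let both vanish elsewhere. These vectors are centered and mutually orthogonal.

Split the columns into equal blocks labeled by $\{\pm1\}^{\bar K}$. Each coordinate of the label defines a *coordinate vector* in $\{\pm1\}^p$. A *Walsh vector* is a nonempty entrywise product of distinct coordinate vectors. Walsh vectors are centered and orthonormal.

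We use the amplitudes $b=\varepsilon/3$ and $\beta=c_0b$. The small constant $c_0$ is chosen in Section B.6. Until then, $c$ and $C$ depend only on $K_1,K_2,w$, and not on $c_0$ or $\pi$.

A *padding* is a pair $(B_1,B_2)$ in which each $B_m$ is a sum of terms $b\,g_lz^\top$. Within each sum, the $g_l$ come from distinct, otherwise unused groups, and the $z$ are distinct, otherwise unused coordinate vectors. By choosing how many of these vectors the two sums have in common, we can give a padding any admissible dimensions. The truth and $\Theta^\circ$ will agree on the padding rows, so $N_1=N_2=0$ there.

### B.3 Cases A and A′

Let $q=r-r_*+1$, so that $1\le q\le r_0$. Let $u=-q$ on group 0, $u=1+\xi'$ on groups $1,\dots,q$, and $u=0$ elsewhere. Then $u$ is centered and orthogonal to every $g_l$ and $g_l'$, and
$$u\circ g_0=-qg_0,\qquad u\circ g_l=g_l+g_l'\quad(1\le l\le q).$$

Let $I=\{1,\dots,r_0\}\cup\{K_2,\dots,r_*-2\}$, which has $K_1-1$ elements. We choose sets of Walsh vectors
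$$\mathcal H=\{h_0,\dots,h_{K_2-1}\},\qquad\mathcal V=\{v\}\cup\{v_l:l\in I\},$$
of sizes $K_2$ and $K_1$, and a further Walsh vector $v_0\notin\mathcal V$. We require that $v_l=v\circ h_l$ for $0\le l\le q$, and that $|\mathcal V\cap\mathcal H|=s_0$.

- If $s_0=0$, take $v$, all the $h_l$, and the $v_l$ with $l>q$ to be distinct coordinate vectors.
- If $s_0\ge1$, then $q=1$. Take $v$, $h_1$, and the $v_l$ with $l>1$ to be distinct coordinate vectors. Put $h_0=v\circ h_1$, so that $v_1=h_0$ and $v_0=h_1$. Choose $s_0-1$ of the other $K_2-2$ vectors $h_l$ from $\mathcal V\setminus\{v_1\}$, and let the rest be new coordinate vectors. This is possible because $s_0<K_2$ and $s_0\le K_1$.

The truth is
$$\Theta_{1*}=\beta uv^\top+b\sum_{l\in I}g_lv_l^\top,\qquad\Theta_{2*}=\alpha_0+b\sum_{l=0}^{K_2-1}g_lh_l^\top ,$$
which has dimensions $d_*$. On groups $0,\dots,q$, the entries of $A_{2*}$ are $\pm b$. On those rows we therefore have the exact entrywise identity
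$$\frac{\tilde\pi}{\Pi}=1-\frac\zeta bA_{2*},\qquad\text{where}\quad\tilde\pi=\frac1{1+e^{-\alpha_0}\cosh b},\quad\zeta=\tilde\pi e^{-\alpha_0}\sinh b.\tag{6}$$
Here $\tilde\pi\le\pi$ and $\frac14\tanh b\le\zeta\le\tanh b$.

Define $\Theta_2^\circ=\Theta_{2*}$ and
$$\Theta_1^\circ=b\sum_{l\in I}g_lv_l^\top+\beta\zeta\sum_{l=0}^q(u\circ g_l)v_l^\top=\sum_{l\in I\cup\{0\}}f_lv_l^\top .$$
The vectors $f_l$ are mutually orthogonal, and are given by
$$f_0=-q\beta\zeta g_0,\qquad f_l=(b+\beta\zeta)g_l+\beta\zeta g_l'\quad(1\le l\le q),\qquad f_l=bg_l\quad(l>q).$$
We verify the conditions of Lemma 7 with $J=\{1\}$.

*Condition (a).* The matrix $A_1^\circ$ has rank $K_1$. The column space of $A^\circ$ is spanned by $g_0,\dots,g_{r_*-2}$ and $g_1',\dots,g_q'$, so it has dimension $r_*-1+q=r$. The two row spaces together have dimension at most $s$. This is automatic when $s_0=0$, and follows from $v_0\in\mathcal H$ otherwise. Thus $\Theta^\circ\in\mathcal X_d$.

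The matrix $A^\circ A^{\circ\top}$ is block diagonal over the groups. On group $l\in\{1,\dots,q\}$, it equals $f_lf_l^\top+b^2g_lg_l^\top$, whose two nonzero eigenvalues are at least $c(\beta\zeta)^2$. On the other groups its nonzero eigenvalues are at least $cb^2$. Also $\|f_l\|\ge c\beta\zeta$ for every $l$. We may therefore take $\tau=c\beta b$.

*Condition (b).* By (6), $\Theta_{1*}-\Theta_1^\circ=\beta(uv^\top)\circ(\tilde\pi/\Pi)$. Hence $N_1=\tilde\pi\beta uv^\top$ and $N_2=0$. The required orthogonality relations hold by construction, and $\nu\le C\beta$.

*Condition (c).* For $l\in I$, we have $A_1^\circ v_l=f_l$ and $\|f_l\|\ge cb$. For $l=0$, the vector $f_0$ is parallel to $A_2^\circ h_0=bg_0$. So the projection of any $x$ onto each $f_l$, and hence onto the column space of $A_1^\circ$, has norm at most $(C/b)\|x^\top A^\circ\|$. The inequality in (c) follows with $\theta=C/b$.

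All row and column vectors above are centered, and the intercepts are constant. The transposed construction therefore gives the versions with rows and columns exchanged. For these, the bound on the linear term in Lemma 7 is applied to the transposed matrices, and the bound on the remainder is unchanged.

### B.4 Case B

Let $u=1$ on group 0, $u=\xi'$ on group 1, and $u=0$ elsewhere. Let $v,h_0,h_1$ be distinct coordinate vectors, and put $v_l=v\circ h_l$. Define
$$\chi=uv^\top,\qquad\psi=g_0h_0^\top+g_1h_1^\top,\qquad\text{so that}\quad\chi\circ\psi=g_0v_0^\top+g_1'v_1^\top .$$
Take a padding with dimensions $d-(4,4,4,4)$. Let $\varsigma_2=1$, and let $\varsigma_1=\pm1$ be a sign chosen below. The truth has intercepts $0$ and $\alpha_0$, and
$$A_{m*}=\varsigma_mb\,(\psi+g_2v_1^\top)+\beta\chi+B_m .$$
Its dimensions are $d$. Define, entrywise,
$$\Theta_1^\circ=\Theta_{1*}-\nu_1\chi/\Pi,\qquad\Theta_2^\circ=\sigma^{-1}(\Pi-\nu_2\chi),$$
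so that $N_m=\nu_m\chi$.

On groups 0 and 1, both $\chi$ and $\psi$ take the values $\pm1$. On those rows, each $\Theta_m^\circ$ is a function of $(\chi,\psi)$, and hence a linear combination of $1$, $\psi$, $\chi$ and $\chi\circ\psi$. We choose $\nu_m$ so that the coefficient of $\chi$ vanishes, and we write $\lambda_m$ for the coefficient of $\chi\circ\psi$.

For $m=1$, use the identity
$$1/\Pi=1+e^{-\alpha_0}(\cosh b-\psi\sinh b)(\cosh\beta-\chi\sinh\beta).$$
It gives
$$\nu_1=\frac{\beta}{1+e^{-\alpha_0}\cosh b\cosh\beta}\le\pi\beta,\qquad\lambda_1=\nu_1e^{-\alpha_0}\sinh b\cosh\beta\ge\frac\beta4\tanh b .$$

For $m=2$, the coefficient of $\chi$ equals $\beta$ at $\nu_2=0$. For small $b$ and $0\le\nu_2\le\pi/10$, the entries of $\Pi-\nu_2\chi$ lie in $[0.8\pi,1.2\pi]$. On this range, the derivative of the coefficient with respect to $\nu_2$ lies between $-C/\pi$ and $-c/\pi$. So the coefficient vanishes at some $\nu_2\in(0,C\pi\beta]$.

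It follows that $\|\Theta_m^\circ-\Theta_{m*}\|_\infty\le C\beta$. After the constant terms are absorbed into the intercepts,
$$A_m^\circ=b_m\psi+\varsigma_mb\,g_2v_1^\top+\lambda_m(g_0v_0^\top+g_1'v_1^\top)+B_m,\tag{7}$$
where $|b_m-\varsigma_mb|\le C\beta$. The vector $\lambda=(\lambda_1,\lambda_2)$ satisfies $c\beta b\le|\lambda|\le C\beta$, and it does not depend on $\varsigma_1$. Choose $\varsigma_1$ so that the lines spanned by $\lambda$ and $(\varsigma_1,\varsigma_2)$ make an angle of at least $45^\circ$. For small $c_0$, the lines spanned by $\lambda$ and $(b_1,b_2)$ then make an angle of at least $30^\circ$.

We verify the conditions of Lemma 7 with $J=\{1,2\}$. By (7),
$$A_m^\circ h_0=b_mg_0,\qquad A_m^\circ h_1=b_mg_1,\qquad A_m^\circ v_1=\varsigma_mbg_2+\lambda_mg_1' .$$
Using both values of $m$ and the first angle bound, we obtain
$$b\big(|x^\top g_0|+|x^\top g_1|+|x^\top g_2|\big)+|\lambda|\,|x^\top g_1'|\le C\|x^\top A^\circ\|.\tag{8}$$
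Similarly, $A_m^{\circ\top}$ maps $g_0,g_1,g_2$ to $1/\bar K$ times $b_mh_0+\lambda_mv_0$, $b_mh_1$ and $\varsigma_mbv_1$, respectively. The second angle bound gives
$$b\big(|y^\top h_0|+|y^\top h_1|+|y^\top v_1|\big)+|\lambda|\,|y^\top v_0|\le C\|A_J^\circ y\|.\tag{9}$$
The padding vectors satisfy the same bounds with weight $b$.

By (7), $\operatorname{rank}A_m^\circ\le K_m$. By (7)–(9), $A^\circ$ and $A_J^\circ$ have ranks exactly $r$ and $s$, and condition (a) holds with $\tau=c\beta b$. The vectors $u$ and $v$ are orthogonal to all left and right vectors in (7), so (b) holds with $\nu\le C\beta$. Finally, expand $x^\top A_m^\circ y$ using (7). By (8) and (9), each term is at most $(C/b)\|x^\top A^\circ\|\,\|A_J^\circ y\|$ in absolute value. The inequality in (c) thus holds with $\theta=C/b$.

### B.5 Case C

This construction makes the weights generate a second orthogonal tensor component. It then uses the familiar fact that each such component is a local optimum (Anandkumar et al., 2014).

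Let $z,z'$ be distinct coordinate vectors, and put
$$u=g_0,\qquad v=z'\circ(1+z)/2,\qquad\chi=uv^\top .$$
Let $e$ be the indicator of group 0. The entries of $\chi$ lie in $\{0,\pm1\}$, and $\chi\circ\chi=(e1_p^\top+ez^\top)/2$.

Here $\pi=3/4$. Put $\pi^\pm=\sigma(\alpha_0\pm\beta)$, $\bar\pi=(\pi^++\pi^-)/2$ and $\pi'=(\pi^+-\pi^-)/2$. Taylor expansion gives
$$\lambda_2:=\alpha_0-\sigma^{-1}(\bar\pi)=\beta^2/4+O(\beta^4)>0 .$$
Define
$$a=\Big\{\frac{(1-w)\bar\pi^2\lambda_2}{w\pi^+\pi^-}\Big\}^{1/2},\qquad\lambda_1=\frac{a\pi'}{\bar\pi},$$
so that $c\beta\le a\le C\beta$. With a padding of dimensions $d-(1,1,1,1)$, set
$$\begin{aligned}\Theta_{1*}&=a\chi+B_1,&\Theta_{2*}&=\alpha_0+\beta\chi+B_2,\\ \Theta_1^\circ&=\lambda_1\,\chi\circ\chi+B_1,\qquad&\Theta_2^\circ&=\alpha_0-\lambda_2\,\chi\circ\chi+B_2 .\end{aligned}$$

We again take $J=\{1,2\}$. The centered parts are $A_1^\circ=\lambda_1ez^\top/2+B_1$ and $A_2^\circ=-\lambda_2ez^\top/2+B_2$. Both pairs have dimensions $d$, and condition (a) holds with $\tau=c\beta^2$.

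Checking the three values of $\chi$ gives
$$N_1=\frac{a\pi^+\pi^-}{\bar\pi}\,\chi,\qquad N_2=\pi'\chi .$$
Since $u\perp e$ and $v\perp z,1_p$, condition (b) holds with $\nu\le C\beta$.

The choice of $a$ makes $c_1\lambda_1=c_2\lambda_2$. Hence $c_1A_1^\circ+c_2A_2^\circ=c_1B_1+c_2B_2$. Each term $b\,g_l\tilde z^\top$ of the padding satisfies $b|x^\top g_l|\le C\|x^\top A^\circ\|$ and $b|y^\top\tilde z|\le C\|A_J^\circ y\|$. The inequality in (c) follows with $\theta=C/b$.

### B.6 Completion of the Proof

In every case, $\nu\theta\le C\beta/b=Cc_0$. Fix $c_0$ small enough that this is at most $\mu/16$, and that both pairs lie in $\mathcal B(\pi,\varepsilon)$. Lemma 7 then gives (iii). Its radius is bounded below independently of $n,p,\pi$, because $\tau\ge c\beta^2$ and $\nu\le C\beta$.

Each $A_{m*}$ is a sum of rank-one terms whose norms are of order $\varepsilon$. Their left vectors come from one orthogonal family, their right vectors come from another, and no vector is repeated within a matrix. This gives the singular value bounds in (i). The other assertions in (i) are immediate from the formulas.

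Finally, $u^\top A_1^\circ v=0$, while $u^\top A_{1*}v$ is of order $\beta$. This gives (ii). ∎

## Appendix C. Proof of Theorem 4

Constants in this proof may depend on the quantities fixed in the theorem and on the noise level, but not on $n,p,\pi,M_2$.

**Step 1: feasibility.** Both $\Theta_*$ and $\Theta^\circ$ have representations in $\mathcal C$ with $P=0$. To see this, take block-constant $G$ and $H$ whose spans contain the two column spaces and the two row spaces, respectively, with $G^\top G=nI$, $H^\top H=pI$ and $H^\top1_p=0$. Their squared row norms are at most $n_0\le M_0$. Obtain $L_m$ and $R_m$ by splitting the singular values of $G^\top A_mH/(np)$ evenly. Then $\|L_m\|_{\rm op}^2=\|R_m\|_{\rm op}^2\le\|A_m\|$. The constraints on these matrices and on the intercepts hold for small $\varepsilon$.

**Step 2: uniform convergence.** We use the max-norm argument of Srebro and Shraibman (2005). The norm
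$$\|M\|_{\max}=\min_{M=UV^\top}\|U\|_{2,\infty}\|V\|_{2,\infty}$$
is submultiplicative under $\circ$. Grothendieck's inequality gives
$$\Big|\sum_{i,j}X_{ij}M_{ij}\Big|\le2\|M\|_{\max}\max_{a\in\{\pm1\}^n,\ a'\in\{\pm1\}^p}a^\top Xa' .$$

Let $X$ be $Z-\Pi$ or $Z\circ E$. Its entries are independent, and $\mathbb Ee^{\lambda X_{ij}}\le e^{C\pi\lambda^2}$ when $|\lambda|$ is at most a small constant. Apply Chernoff's bound with $\lambda=\sqrt{(n+p)/(\pi np)}$, and take a union bound over the $2^{n+p}$ sign vectors. With probability at least $1-e^{-(n+p)}$, the maximum above is at most $C\pi np\lambda$.

Put $f=(\mathcal L-\frac w2\sum_{i,j}Z_{ij}E_{ij}^2)/(np)$ and $\Gamma=\Theta_{1*}-\Theta_1$. Then
$$np\,(f-F-P)=\sum_{i,j}\Big[\frac w2(Z_{ij}-\Pi_{ij})\Gamma_{ij}^2+wZ_{ij}E_{ij}\Gamma_{ij}-(1-w)(Z_{ij}-\Pi_{ij})\Theta_{2,ij}\Big].$$
On $\mathcal C$ we have $\|\Theta_m\|_{\max}\le M_m$. Therefore
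$$\sup_{\mathcal C}|f-F-P|\le\pi\delta_n,\qquad\delta_n=\frac{CM_2}{\sqrt{\pi(n\wedge p)}}.\tag{10}$$
Also $\|E\|\le C$ with probability at least $1-e^{-np}$. We work on the intersection of these three events.

Since $F(\Theta)-F(\Theta_*)\ge w\pi\|\Gamma\|^2/(2e)$, Step 1 and (10) give the stated bound for global minimizers.

**Step 3: a barrier around $\Theta^\circ$.** Let $P_0$ be the penalty with $\gamma_1=\gamma_2=1$. Decrease $\rho$ so that $\rho\le\min\{c\varepsilon/2,\,1/2\}$, and define
$$V(\Xi)=\|A-A^\circ\|^2+P_0(\Xi),\qquad\mathcal W=\{\Xi\in\mathcal C:V(\Xi)\le\rho^2\}.$$
By Theorem 2(ii), every point of $\mathcal W$ has $\|\Theta_1-\Theta_{1*}\|\ge c\varepsilon/2$.

On $\mathcal W$, the eigenvalues of $G^\top G/n$ and $H^\top H/p$ are at least $1/2$, so $\|L_mR_m^\top\|_{\rm op}\le2\|A_m\|$. For small $\varepsilon$, this has two consequences. First, $\|A_2\|_\infty\le2M_0\|A_2\|\le1$. Second, the inequality
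$$\|L_m\|_{\rm op}^4\le\|L_mR_m^\top\|_{\rm op}^2+\rho\|L_m\|_{\rm op}^2$$
gives $\|L_m\|_{\rm op}\le1$, and likewise $\|R_m\|_{\rm op}\le1$.

By (1) and $P\ge\gamma_0\pi P_0$, there is a constant $c'>0$ with $F+P-F(\Theta^\circ)\ge c'\pi V$ on $\mathcal W$.

Let $\Xi^0$ be as in part (ii). One such point is the representation of $\Theta^\circ$ from Step 1. The gradient of $F$ at $\Theta^\circ$ and its Hessian on $\mathcal B(\pi,1)$ have norm at most $C\pi$. Hence
$$F(\Theta^0)+P(\Xi^0)-F(\Theta^\circ)\le C\pi\rho_0,\qquad V(\Xi^0)\le\rho_0^2/\gamma_0 .$$
Choose $\rho_0$ small and $C_0$ large, so that $\rho_0^2/\gamma_0<\rho^2/2$ and $C\rho_0+2\delta_n<c'\rho^2/2$. Then (10) gives
$$\Xi\in\mathcal W\ \text{ and }\ f(\Xi)\le f(\Xi^0)\quad\Longrightarrow\quad V(\Xi)<\rho^2/2.\tag{11}$$
A minimizer of $f$ on the compact set $\mathcal W$ thus lies in the interior of $\mathcal W$ relative to $\mathcal C$. It is therefore a local minimizer on $\mathcal C$. For large $C_0$, its error exceeds the bound for global minimizers. This proves (i).

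**Step 4: the iterates.** Use the coordinates $G/\sqrt n$, $H/\sqrt p$, $L_m$, $R_m$ and $\alpha_m/\sqrt n$. In these coordinates, Algorithm 1 is projected gradient descent on $f$ with the normalized step sizes.

Consider the convex set $\mathcal C'=\{\Xi\in\mathcal C:\|L_m\|_{\rm op},\|R_m\|_{\rm op}\le2\}$. On $\mathcal C'$, the maps $\Xi\mapsto\Theta$ and $P$ have bounded first and second derivatives. The sample loss has bounded gradient and Hessian in $\Theta$, because $\|E\|\le C$, $\|\Gamma\|_\infty\le2M_1$, and $\sigma,\sigma'$ are bounded. So a constant $\Lambda\ge1$ bounds the gradients of $f$ and $V$, and the Hessian of $f$, on $\mathcal C'$.

Take $\eta_0=\rho^2/(2\Lambda^2)$, and suppose that $V(\Xi^t)<\rho^2/2$ and $f(\Xi^t)\le f(\Xi^0)$. Projection is nonexpansive, so the step $S=\Xi^{t+1}-\Xi^t$ has length $|S|\le\eta_0\Lambda\le1$. It follows that $\Xi^{t+1}\in\mathcal C'$ and $V(\Xi^{t+1})\le\rho^2$. The projection inequality, applied in each block, gives $\langle\nabla f(\Xi^t),S\rangle\le-|S|^2/\eta_0$. Therefore
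$$f(\Xi^{t+1})\le f(\Xi^t)-\Big(\frac1{\eta_0}-\frac\Lambda2\Big)|S|^2\le f(\Xi^0).$$
By (11), $V(\Xi^{t+1})<\rho^2/2$. By induction every iterate lies in $\mathcal W$, which proves (ii). ∎
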